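\documentclass{elsarticle}
\usepackage{amsmath,amssymb,enumerate}

\newdefinition{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newproof{proof}{Proof}

\newcommand{\MINSUM}{\textsc{Min-Sum Dissatisfaction}}

\begin{document}

\begin{frontmatter}
\title{Allocation with Individual Preference Graphs:\\
A Short Proof of Fixed-Parameter Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider agents who compete for indivisible items and describe their
preferences by directed acyclic graphs. An agent is dissatisfied with each
item of her graph for which she gets neither that item nor a better one.
Chiarelli et al.\ proved that minimizing the total dissatisfaction is
fixed-parameter tractable in the number $\gamma$ of vertices of in- or
out-degree at least two, summed over all preference graphs. We give a short
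proof whose only tool is minimum-cost bipartite matching. It also yields a
stronger statement: $2^\beta$ matching computations suffice, where
$\beta\le\gamma$ counts only the vertices of out-degree at least two. In
particular, the problem is polynomial-time solvable if all out-degrees are at
most one. In contrast, for an unbounded number of agents it is NP-complete
even if every preference graph is an out-star with two leaves.
\end{abstract}
\end{frontmatter}

\section{Introduction}

When indivisible items are to be shared, the agents can often compare some
pairs of items but not others. Chiarelli, Dallard, Darmann, Lendl,
Milani\v{c}, Mur\v{s}i\v{c}, Pferschy, and Piva\v{c}~\cite{source} model this
by giving each agent a directed acyclic graph on the items she desires, with
arcs pointing from better to worse items. Receiving an item satisfies her
with respect to that item and all items reachable from it. Every other vertex
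of her graph causes one unit of dissatisfaction. The problem \MINSUM{} asks
for an allocation with few such units in total.

The problem is NP-complete in general. The main algorithmic result
of~\cite{source}, and the subject of this paper, is that it is
fixed-parameter tractable in the total number $\gamma$ of \emph{junction
vertices}, that is, vertices of in- or out-degree at least
two~\cite[Theorem~14]{source}. The proof given there distinguishes four cases
for every junction vertex and splits the graphs into paths. It then makes a
second guess, for pairs of junction vertices, about which families of paths
must contain an allocated item. After consistency checks, each of the
$4^\gamma\cdot 2^{\mathcal{O}(\gamma^2)}$ outcomes is handled by a max-profit
flow computation with lower capacities.

Our contribution is a proof that needs no path decomposition, no second guess,
and no consistency checks. It treats arcs, like items, as objects that can be
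taken only once. A satisfied vertex takes its own item or an entering arc as
the reason for being satisfied. A dissatisfied vertex takes all of its leaving
arcs, so that it cannot serve as a reason for another vertex. Only a vertex of
out-degree at least two ever takes more than one object. Once we know which of
these vertices are dissatisfied, what remains is a bipartite matching problem.

In-degrees play no role in this argument. We therefore obtain the theorem for
the number $\beta\le\gamma$ of vertices of out-degree at least two. As a
complement, we settle the case of out-stars with an unbounded number of
agents, which is marked as open in~\cite[Table~1]{source}.
Table~\ref{tab:overview} summarizes the results.

\begin{table}[htb]
\renewcommand{\arraystretch}{1.4}
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
Preference graphs & In~\cite{source} & This paper\\
\hline
arbitrary & $4^\gamma\cdot 2^{\mathcal{O}(\gamma^2)}$ flows
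 & $2^\beta$ matchings (Thm~\ref{th:main})\\
\hline
out-degrees at most one & P for disjoint unions of paths
 & P (Cor~\ref{cor:intrees})\\
\hline
out-stars & open & NP-complete (Thm~\ref{th:stars})\\
\hline
\end{tabular}
\caption{Results on \MINSUM{} when the number of agents is part of the input.
``P'' stands for polynomial-time solvability.}
\label{tab:overview}
\end{table}

\paragraph{Related work}
Two ingredients of our proof have precedents in~\cite{source}. One is to guess
the status of the vertices counted by the parameter. The other is an auxiliary
bipartite graph with a vertex for every arc, used there for preference graphs
that are directed matchings~\cite[Theorem~7]{source}. Matching the vertices of
an acyclic graph to predecessors, and then following the matching to obtain
paths, goes back to Fulkerson's proof of Dilworth's theorem~\cite{fulkerson}.

The case $\beta=0$ can also be deduced from general theory. In that case an
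agent's satisfaction is a laminar concave function of her bundle, and welfare
maximization for such functions is tractable; see Murota~\cite{murota},
Lehmann et al.~\cite{lln}, and the related flow algorithm of Cooper and
\v{Z}ivn\'y~\cite{cz}. We do not use these results. Subsequent work on the
model~\cite{commonmax,commonsum} concerns a preference graph shared by all
agents. We are not aware of a proof of~\cite[Theorem~14]{source} other than
the original one.

\bigskip
Section~\ref{sec:framework} fixes the notation. Section~\ref{sec:fpt} contains
the complete proof of the fixed-parameter tractability result.
Section~\ref{sec:stars}, which is independent of it, deals with out-stars.

\section{Formal framework}
\label{sec:framework}

We use the model of~\cite{source}. There is a set $V$ of items and a set $K$
of agents. Each agent $i\in K$ has a \emph{preference graph} $G_i=(V_i,A_i)$,
which is a directed acyclic graph with $V_i\subseteq V$. An \emph{allocation}
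$\pi$ gives pairwise disjoint sets $\pi(i)\subseteq V$ to the agents. The
\emph{satisfaction} of agent $i$ is the number of vertices of $G_i$ that can
be reached from $\pi(i)\cap V_i$ by a directed path in $G_i$, possibly of
length zero. Her \emph{dissatisfaction} $\delta_\pi(i)$ is the number of
remaining vertices of $G_i$.

\medskip
\noindent\MINSUM:

\noindent\textbf{Input:} Items $V$, agents $K$, preference graphs
$(G_i)_{i\in K}$, and an integer $d$.

\noindent\textbf{Question:} Does some allocation $\pi$ satisfy
$\sum_{i\in K}\delta_\pi(i)\le d$?

\medskip
Let $G$ be the \emph{disjoint} union of the preference graphs. Its vertex set
is $X=\{(i,v)\mid i\in K,\ v\in V_i\}$, and it has an arc from $(i,u)$ to
$(i,v)$ for each $(u,v)\in A_i$. We call $v$ the \emph{item of} the vertex
$(i,v)$. Given an allocation $\pi$, the vertex $(i,v)$ is \emph{allocated} if
$v\in\pi(i)$. A vertex of $G$ is \emph{dominated} if it can be reached from an
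allocated vertex, possibly itself. The total dissatisfaction is then the
number of undominated vertices of $G$.

Let $B\subseteq X$ be the set of vertices of out-degree at least two, and put
$\beta=|B|$. The parameter $\gamma$ of~\cite{source} is the number of vertices
of $G$ of in- or out-degree at least two, so $\beta\le\gamma$. A problem is
\emph{fixed-parameter tractable} in a parameter $t$ if every instance
$\mathcal{I}$ can be solved in time $f(t)\,|\mathcal{I}|^{\mathcal{O}(1)}$ for
some computable function $f$.

Our algorithm relies on one classical fact, the polynomial-time solvability of
the following problem (Kuhn~\cite{kuhn}; see also~\cite[Ch.~17]{schrijver}).

\medskip
\noindent\textsc{Assignment}:

\noindent\textbf{Input:} A bipartite graph with sides $L$ and $R$ and
nonnegative integer edge costs.

\noindent\textbf{Task:} Find a cheapest matching that covers $L$, or report
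that no matching covers $L$.

\section{A parameterized algorithm}
\label{sec:fpt}

For $x\in X$, let $T(x)$ be the set of arcs of $G$ leaving $x$. If there are
none, let $T(x)$ consist of one new dummy element instead. The sets $T(x)$ are
pairwise disjoint, and $|T(x)|=1$ for every $x\notin B$. We refer to the
items, the arcs of $G$, and the dummy elements as \emph{objects}.

\begin{definition}
In a \emph{selection}, every vertex $x\in X$ uses exactly one of the options
\begin{enumerate}[(1)]
\item take the item of $x$,
\item take one arc entering $x$,
\item take all of $T(x)$,
\end{enumerate}
and no object is taken by two vertices. The \emph{cost} of a selection is the
number of vertices that use option~(3).
\end{definition}

\begin{lemma}\label{lem:selection}
The minimum total dissatisfaction equals the minimum cost of a selection.
Given a cheapest selection, an optimal allocation is obtained by giving item
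$v$ to agent $i$ exactly when $(i,v)$ uses option~(1).
\end{lemma}

\begin{proof}
Consider an allocation. Let the allocated vertices use option~(1) and the
undominated vertices use option~(3). Every other vertex is dominated but not
allocated, so it has a dominated in-neighbor. Let it take the arc from one
such in-neighbor. No item is taken twice, since the agents' sets are disjoint.
An arc can be taken by its tail only if the tail is undominated, and by its
head only if the tail is dominated. A dummy element is available to only one
vertex. Hence we have a selection, and its cost is the total dissatisfaction.

Conversely, consider a selection. The rule in the statement defines an
allocation, since no item is taken twice. If a vertex $x$ takes an entering
arc $(y,x)$, then $y$ does not use option~(3), because $(y,x)\in T(y)$. So,
starting at any vertex that uses option~(1) or~(2), we can follow the taken
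entering arcs backwards without meeting a vertex that uses option~(3). As $G$
is acyclic, this walk ends at a vertex that uses option~(1), that is, at an
allocated vertex. Thus only vertices that use option~(3) can be undominated,
and the total dissatisfaction is at most the cost of the selection.
\qed
\end{proof}

\begin{theorem}\label{th:main}
For arbitrary preference graphs and any number of agents, an allocation of
minimum total dissatisfaction can be found in time
$2^\beta|\mathcal{I}|^{\mathcal{O}(1)}$. In particular, \MINSUM{} is
fixed-parameter tractable in $\beta$, and hence in $\gamma$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:selection}, it suffices to find a cheapest selection. For
each of the $2^\beta$ sets $S\subseteq B$, we optimize over the selections in
which the vertices of $B$ that use option~(3) are exactly those in $S$.

In such a selection, the vertices of $S$ take $\bigcup_{s\in S}T(s)$, and
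every other vertex takes a single object. Let $H_S$ be the bipartite graph
with $X\setminus S$ on one side and the objects outside
$\bigcup_{s\in S}T(s)$ on the other. Join each $x\in X\setminus S$
\begin{itemize}
\item at cost $0$ to its item and to every entering arc whose tail is not in
$S$, and
\item if $x\notin B$, at cost $1$ to the only element of $T(x)$.
\end{itemize}
These edges list exactly the choices left to $x$. Therefore the selections in
question correspond one-to-one to the matchings of $H_S$ that cover
$X\setminus S$, and the cost of a selection is $|S|$ plus the cost of its
matching.

We solve \textsc{Assignment} on each $H_S$, skip the sets $S$ for which no
matching covers $X\setminus S$, and keep the cheapest selection found. At
least one is found, since all vertices may use option~(3). Each $H_S$ can be
built in polynomial time, which gives the claimed bound.
\qed
\end{proof}

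\noindent\textbf{Example.}
Let $V=\{a,b,c\}$, let $G_1$ have the arcs $(a,c)$ and $(b,c)$, and let $G_2$
have the arcs $(a,b)$ and $(b,c)$. Write $v_i$ for the vertex $(i,v)$. Here
$\gamma=1$ and $\beta=0$, so only $H_\emptyset$ is needed. The vertices $a_1$
and $a_2$ have no entering arcs and cannot both take item $a$, so every
selection has cost at least $1$. The following matching attains this cost:
\[
\begin{array}{l|cccccc}
\text{vertex} & a_1 & b_1 & c_1 & a_2 & b_2 & c_2\\ \hline
\text{object} & (a_1,c_1) & b & (b_1,c_1) & a & (a_2,b_2) & (b_2,c_2)\\
\text{option} & (3) & (1) & (2) & (1) & (2) & (2)
\end{array}
\]
It yields the optimal allocation $\pi(1)=\{b\}$, $\pi(2)=\{a\}$.

\medskip
Setting $\beta=0$ in Theorem~\ref{th:main} gives the next statement. It covers
all disjoint unions of in-trees, for which $\gamma$ is unbounded. It also
contains the results of~\cite{source} on \MINSUM{} for directed matchings and
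for disjoint unions of paths.

\begin{coro}\label{cor:intrees}
If every vertex of every preference graph has out-degree at most one, then
\MINSUM{} can be solved in polynomial time.
\end{coro}

\section{Out-stars as preference graphs}
\label{sec:stars}

An \emph{out-star} consists of a root, some leaves, and an arc from the root
to each leaf. We show that, unless $\mathrm{P}=\mathrm{NP}$,
Corollary~\ref{cor:intrees} extends neither to out-degree at most two nor to
in-degree at most one. We use the theorem of Berman, Karpinski, and
Scott~\cite{bks} that $3$-SAT is NP-complete for formulas in which every
clause has three literals and every literal occurs in exactly two clauses. The
same variant underlies~\cite[Remark~4]{source}.

\begin{theorem}\label{th:stars}
When the number of agents is part of the input, \MINSUM{} is NP-complete, even
if every preference graph is an out-star with two leaves.
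\end{theorem}

\begin{proof}
Membership in NP is clear. Let $\phi$ be a formula of the above kind with $q$
variables and $m$ clauses. The items are the variables and the clauses, and
the agents are the $2q$ literals. The out-star of a literal has its variable
as the root and the two clauses containing the literal as leaves. We set
$d=3q-m$. The graphs have $6q$ vertices in total, so the question is whether a
total satisfaction of at least $3q+m$ can be reached.

A variable contributes at most $3$ to the total satisfaction, and a clause
contributes at most $1$. Hence $3q+m$ is reached if and only if every item
goes to an agent whose graph contains it, and no agent receives both her root
and one of her leaves.

If $\phi$ has a satisfying assignment, give each variable to its false literal
and each clause to one of its true literals. This allocation meets both
conditions. Conversely, let an allocation meet both conditions. Every variable
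goes to one of its two literals, and we set that literal to false. Every
clause goes to one of its own literals. This literal does not receive its
variable and is therefore true. So $\phi$ is satisfied.
\qed
\end{proof}

\section{Conclusion}

Treating arcs as objects turns \MINSUM{} into an assignment problem, except at
the vertices of out-degree at least two. One binary guess for each of these
vertices gives the fixed-parameter tractability theorem of~\cite{source}, with
a parameter that is never larger and a single-exponential running time. The
argument does not carry over to minimizing the maximum dissatisfaction, which
is NP-hard already for $\gamma=0$~\cite[Theorem~8]{source}. We leave open
whether the base $2$ in Theorem~\ref{th:main} can be lowered.

\end{document}
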